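\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hyp}[theorem]{Hypothesis}
\DeclareMathOperator{\Alt}{Alt}

\title{The Small Solution Hypothesis for MAPF on Strongly Connected
  Directed Graphs Has a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Nebel showed that every solvable multi-agent pathfinding instance on a
  strongly connected directed graph has a plan of polynomial length,
  whether the agents use simple moves, synchronous rotations, or both.
  His proof relies on the theory of pebble motion on undirected graphs,
  a diameter theorem for primitive groups, and a computer-assisted case
  analysis. This paper gives a short, self-contained proof that needs
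  none of them. Once cheap rearrangements of boundedly many agents are
  factored out, the remaining movements commute, and a plan can be
  shortened by sorting and cancelling. The polynomial obtained has a
  large degree.
\end{abstract}

\section{Introduction}

In multi-agent pathfinding (MAPF), agents stand on distinct nodes of a
graph and have to reach given destinations without colliding. What they
can achieve depends on the movements allowed. Two agents on a directed
triangle can trade places by stepping onto the free node in turn. Three
agents on the same triangle are stuck, unless they may advance all at
once. With such a \emph{synchronous rotation}, they reach three of their
six arrangements.

For undirected graphs, Kornhauser et al.~\cite{kms}, building on
Wilson~\cite{wilson}, proved that solvable instances have plans of cubic
length. Yu and Rus~\cite{yurus} extended the theory to rotations. For
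directed graphs (diMAPF), Botea et al.~\cite{botea} solved the strongly
biconnected case with at least two free nodes. Nebel~\cite{nebel20}
showed that diMAPF is NP-hard and reduced membership in NP to the
\emph{small solution hypothesis}, which asserts that polynomially long
plans suffice on strongly connected digraphs. He later proved the
hypothesis, with and without rotations~\cite{nebel23}; see also the
journal article~\cite{nebel24}.

The proof in~\cite{nebel23} largely proceeds by finding out which
permutations the agents can achieve. Simple moves are handled by the
theorem of Kornhauser et al. For rotations, the digraph is split into
transitive components, 2-transitivity is established, and a 3-cycle is
constructed, so that a theorem of Driscoll and Furst~\cite{df} applies.
The construction has ten cases, two of which are exceptional and lead to
a computer check of 144 extensions. The combination of both movements
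needs further arguments from~\cite{kms}.

We avoid determining the achievable permutations. Call a rearrangement
\emph{local} if it affects boundedly many agents and is cheap in some
reachable state. A counting argument shows that every product of local
rearrangements has polynomial cost in every reachable state. We may
therefore ignore such products, and three observations finish the proof.
\begin{enumerate}
\item If agents are pushed along a few paths of a spanning tree, the
  order of the pushes matters only near the ends and junctions of the
  paths. Plans of simple moves can therefore be sorted and shortened.
\item Any two rotations commute up to local rearrangements. Rotations of
  small cycles are local themselves, so no exceptional graphs arise.
\item If there is a free node, simple moves imitate a rotation up to one
  local exchange of two agents.
\end{enumerate}

Several ingredients are known. The counting argument adapts the fact
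that permutations of bounded degree generate groups of polynomial
diameter, due to Driscoll and Furst~\cite{df} for cycles and to
McKenzie~\cite{mckenzie} in general. Its second half is the proof of
Dietzmann's lemma~\cite[Section~14.5]{robinson}. The reversibility of
moves is taken from~\cite{ardizzoni,nebel23}. Pushing agents along a path
and sending a blank around a cycle are standard devices~\cite{kms,wilson}.
The commutator in Section~\ref{S:rot} is the one Nebel uses, and
multiplying such elements by conjugates, or squaring, to isolate a 3-cycle
is familiar from~\cite{nebel23,sai}. The first observation is analogous to
the fact that symmetric products have abelian fundamental groups; see
Lutz~\cite{lutz} for a version on graphs. The contribution here is to
factor out the local rearrangements first, which makes the structure
theory unnecessary in all three cases.

Section~\ref{S:not} fixes the notation, and Section~\ref{S:local} contains
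the counting argument. Sections~\ref{S:simple}--\ref{S:both} treat simple
moves, rotations, and their combination. The last section discusses what
the simplification costs.

\section{Notation and Terminology}\label{S:not}

\subsection{Graph Theory}

Let $D=(V,A)$ be a digraph with $n$ nodes and no loops. Except in
Corollary~\ref{C:np}, $D$ is strongly connected, so each arc lies on a
directed cycle. Forgetting directions gives the \emph{underlying graph}
$\mathcal G(D)$. Paths and cycles do not repeat nodes, and the
\emph{size} of a cycle is its number of nodes. We abbreviate
$(X\setminus\{u\})\cup\{v\}$ to $X-u+v$.

\subsection{Permutation Groups}

Maps are composed from left to right: $\sigma\tau$ means first $\sigma$,
then $\tau$. The group of even permutations that move only points of $Y$
is $\Alt(Y)$. A nonempty family of 3-cycles is \emph{linked} if any two
members are joined by a chain of members in which consecutive ones move a
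common point. We recall a textbook fact with its proof.

\begin{proposition}\label{P:alt}
  A finite linked family of 3-cycles generates $\Alt(W)$, where $W$ is
  the set of points moved by its members.
\end{proposition}

\begin{proof}
  Start with the three points $Y$ of one member, so that the generated
  group contains $\Alt(Y)$. While $Y\ne W$, some member $\tau$ moves
  points both inside and outside $Y$. Then $\tau(Y)=Y-y+z$ with $y\in Y$
  and $z\notin Y$. The group generated by $\Alt(Y)$ and its conjugate
  $\Alt(\tau(Y))$ is transitive on $Y\cup\{z\}$, and its stabilizer of $z$
  contains $\Alt(Y)$. By its order, it is $\Alt(Y\cup\{z\})$. Add $z$ to
  $Y$ and repeat.
\end{proof}

\subsection{Multi-Agent Pathfinding}

A \emph{state} is an injection $S\colon R\to V$, where $R$ is the set of
agents. Its \emph{occupied set} is $S(R)$, and the other nodes are
\emph{blanks}. A \emph{simple move} takes one agent along an arc to a
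blank. A \emph{rotation} advances all agents on a fully occupied directed
cycle by one arc. A \emph{movement model} allows simple moves, rotations,
or both. If it allows rotations, it does so either on all cycles or on all
cycles of size at least three. An allowed movement is a \emph{step}. An
instance $\langle D,R,I,T\rangle$ is \emph{solvable} if some sequence of
steps, a \emph{plan}, leads from the state $I$ to the state $T$.

\begin{hyp}[Small Solution Hypothesis]\label{H}
  There is a polynomial $p$ such that every solvable instance on a
  strongly connected digraph with $n$ nodes has a plan of at most $p(n)$
  steps.
\end{hyp}

\section{Local Rearrangements}\label{S:local}

This section applies to every movement model.

\subsection{The State Graph}

\begin{proposition}\label{P:undo}
  Every step can be undone by at most $n^2$ steps of the same kind.
\end{proposition}

\begin{proof}
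  A rotation of a cycle of size $m$ is undone by $m-1$ repetitions. For a
  simple move from $u$ to $v$, take a directed cycle through the arc
  $(u,v)$, say of size $m$. Before the move, put dummy agents on all its
  blanks except $v$. The $m-1$ agents on the cycle can now advance in
  turn, beginning with the given move. After $m(m-1)$ moves, each has gone
  around once. Omit the moves of the dummies.
\end{proof}

The \emph{state graph} is the undirected graph in which two states are
adjacent if a step leads from one to the other. Let $d$ be its distance
and $K$ the component of $I$. By Proposition~\ref{P:undo},
Hypothesis~\ref{H} follows from a polynomial bound on $d(I,T)$ for
$T\in K$. From now on we work in the state graph, where simple moves may
cross the edges of $\mathcal G(D)$ in either direction.

Suppose simple moves are allowed, and take a path in $\mathcal G(D)$ from
an occupied node $u$ to a blank $v$. Let $u=y_1,\dots,y_j$ be its occupied
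nodes in order, and put $y_{j+1}=v$. The \emph{push} along this path
walks the agent on $y_i$ to $y_{i+1}$, for $i=j,\dots,1$. We call $u$ and
$v$ its \emph{ends}. A push crosses each edge of its path exactly once,
brings at most one agent onto each node, and changes the occupied set $X$
into $X-u+v$. Run backwards, it is a push along the reversed path.

At most $n$ pushes turn an occupied set into any other of the same size.
Without simple moves, the occupied set never changes. So in every model,
\begin{equation}\label{E:near}
  \text{each state in $K$ is within distance $n^2$ of one with occupied
  set $I(R)$.}
\end{equation}

\subsection{Equivalent States}

A permutation $g$ of $R$ turns a state $S$ into the state
$gS\colon r\mapsto S(g(r))$, which has the same occupied set. We specify
steps by their nodes, without naming agents. Then any sequence of steps
that leads from $S$ to $S'$ also leads from $gS$ to $gS'$. In particular,
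$g$ acts as an automorphism of the state graph.

Put $c=288$; any larger constant would also do. We call $g$ \emph{local} if
\[
  \text{$g$ moves at most $c$ agents, and $d(S,gS)\le 8n$ for some $S\in K$.}
\]
A local $g$ sends one state of $K$ into $K$, so $gK=K$. Moreover,
\begin{equation}\label{E:conj}
  \text{if $g$ is local and $hK=K$, then $hgh^{-1}$ is local,}
\end{equation}
as the state $hS$ shows. Let $N$ be the group generated by the local
permutations. Two states $S,S'\in K$ are \emph{equivalent} if $S'=gS$ for
some $g\in N$. Applying the same steps to equivalent states gives
equivalent states.

\begin{lemma}\label{L:equiv}
  Equivalent states are at distance $O(n^{2c+2})$.
\end{lemma}

\begin{proof}
  We first show that a local $g$ is cheap everywhere. For $S\in K$ put
  $\varphi(S)=d(S,gS)$. Along an edge of $K$, $\varphi$ changes by at most
  2. Suppose $S$ and $S'$ have the same occupied set and agree on the
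  agents moved by $g$. Then $S'=hS$ for some $h$ fixing these agents, so
  $gh=hg$ and $\varphi(S')=d(hS,hgS)=\varphi(S)$. Hence $\varphi$ takes at
  most $n^c$ values on the states with occupied set $I(R)$.
  By~\eqref{E:near}, it takes at most $n^c(4n^2+1)$ values altogether. The
  least value is at most $8n$, and consecutive values differ by at most 2
  because $K$ is connected. Thus $\varphi=O(n^{c+2})$ on all of $K$.

  Now write an element of $N$ as a shortest product of local
  permutations. The identity $ab=b(b^{-1}ab)$ moves a factor $b$ to the
  left. It preserves the number of factors, and by~\eqref{E:conj} they
  remain local. If some $b$ occurred $c!$ times, we could gather these
  occurrences at the front and cancel them. There are at most $c!\,n^c$
  local permutations, so the product has $O(n^c)$ factors. Apply them one
  at a time, each at cost $O(n^{c+2})$.
\end{proof}

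It remains to reach some state \emph{equivalent} to $T$ in polynomially
many steps.

\section{DiMAPF Without Rotations}\label{S:simple}

Here only simple moves are allowed. We assume $0<|R|<n$, since otherwise
nothing can move. Fix a spanning tree $F$ of $\mathcal G(D)$. The
\emph{tree push} $u\Rightarrow v$ is the push along the path from $u$ to
$v$ in $F$. A \emph{non-tree move} is a simple move across an edge outside
$F$, specified by the ordered pair of its ends. Tree pushes and non-tree
moves are the \emph{basic pushes}.

\begin{lemma}\label{L:four}
  Let two sequences of at most four basic pushes start in the same state
  of $K$. If they contain the same non-tree moves, counted with
  multiplicity, and end with the same occupied set, then they end in
  equivalent states.
\end{lemma}

\begin{proof}
  Let $S$ and $S'$ be the final states. Running the first sequence
  backwards and then the second forwards leads from $S$ to $S'$ by at most
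  eight pushes. So $d(S,S')\le 8n$, and it suffices to show that $S$ and
  $S'$ differ on at most $c$ agents.

  This run crosses every edge equally often in both directions. For edges
  outside $F$, that is the assumption. It follows for an edge $f$ of $F$,
  because each component of $F-f$ holds equally many agents in $S$ and in
  $S'$.

  Let $U$ be the union of the paths of the pushes. Let $Z$ consist of
  their at most 16 ends and all other nodes of degree at least three in
  $U$. These other nodes meet only tree edges of $U$. They are thus branch
  nodes of the forest $U\cap F$, all of whose leaves are ends. A forest
  has no more branch nodes than leaves, so $|Z|\le32$. Each node holds at
  most nine different agents during the run. Hence at most
  $9\cdot32=c$ agents ever stand on $Z$.

  Let $r$ be any other agent that moves. It stays in one component $Q$ of
  $U-Z$, which is a path whose nodes have degree two in $U$. Let $f$ be
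  one of the two edges of $U$ joining $Q$ to $Z$. Agents cannot pass each
  other on $Q$. So the number of agents on $Q$ between $f$ and $r$ changes
  only when $f$ is crossed, by $+1$ or $-1$ according to the direction.
  This number is therefore the same in $S$ and $S'$. Since the occupied
  nodes of $Q$ are also the same, $S(r)=S'(r)$.
\end{proof}

We use this lemma as a rewriting rule, first inside the tree.

\begin{lemma}\label{L:tree}
  Any sequence of tree pushes from a state of $K$ can be replaced by at
  most $n$ tree pushes that end in an equivalent state.
\end{lemma}

\begin{proof}
  Consider consecutive pushes $u\Rightarrow v$ and $u'\Rightarrow v'$. If
  they share no end, they can be executed in the opposite order. If they
  share an end, then $u'=v$ or $v'=u$, and at most one tree push has the
  same effect on the occupied set as the two together. By
  Lemma~\ref{L:four}, we may swap them in the first case and merge them in
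  the second.

  Take a shortest replacement sequence. If two of its pushes share an
  end, choose such a pair as close together as possible. Swap the first
  past the pushes in between and merge it with the second. This shortens
  the sequence, a contradiction. So all ends are distinct.
\end{proof}

Let $e=(u,v)$ be a non-tree move. An \emph{$e$-tour} is a sequence that
consists of $e$ and at most two tree pushes and restores the occupied set.
Every state has one:
\begin{center}
\begin{tabular}{ll}
  $u$ occupied, $v$ blank: & $e,\ v\Rightarrow u$;\\
  $u$ blank, $v$ occupied: & $v\Rightarrow u,\ e$;\\
  both occupied, $w$ any blank: & $v\Rightarrow w,\ e,\ w\Rightarrow u$;\\
  both blank, $w$ any occupied node: & $w\Rightarrow u,\ e,\ v\Rightarrow w$.
\end{tabular}
\end{center}
By Lemma~\ref{L:four}, all $e$-tours from a state end in equivalent
states. Performing an $e$-tour therefore defines a map $\lambda_e$ on the
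set of equivalence classes.

\begin{lemma}\label{L:tour}
  The maps $\lambda_e$ commute with all basic pushes and with each other.
  Each has order at most $n$.
\end{lemma}

\begin{proof}
  Lemma~\ref{L:four} applies to an $e$-tour followed by a basic push and
  to that push followed by an $e$-tour. So $\lambda_e$ commutes with basic
  pushes, and hence with tours, which consist of basic pushes.

  Take a state of $K$ with $u$ occupied and $v$ blank. The tour
  $e,\ v\Rightarrow u$ sends each agent on the unique cycle of $F+e$ to
  the place of the next one and moves no other agent. If this cycle holds
  $j$ agents, then $1\le j\le n$, and $\lambda_e^j$ fixes the class of the
  state. Every class is reached from this one by basic pushes, so
  $\lambda_e^j$ fixes every class.
\end{proof}

\begin{theorem}\label{T:simple}
  Hypothesis~\ref{H} holds when only simple moves are allowed.
\end{theorem}

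\begin{proof}
  A plan from $I$ to $T$ is a sequence of basic pushes, which we let act
  on equivalence classes. By Lemma~\ref{L:four}, each non-tree move
  $e=(u,v)$ can be replaced by $\lambda_e$ followed by $u\Rightarrow v$.
  By Lemma~\ref{L:tour}, we can bring all the maps $\lambda_e$ to the
  front, sort them, and keep fewer than $n$ copies of each. This leaves
  fewer than $n^3$ tours, followed by tree pushes, of which $n$ suffice
  by Lemma~\ref{L:tree}. So $T$ is equivalent to a state at distance
  $O(n^4)$ from $I$, and Lemma~\ref{L:equiv} applies.
\end{proof}

\section{DiMAPF With Rotations Only}\label{S:rot}

Now the occupied set is fixed, and only cycles within it can rotate. Name
each agent after its initial node. States then become permutations of
$I(R)$, with $I$ the identity. Rotating the cycle $x_1,\dots,x_m$
multiplies a state on the right by $(x_1\ \cdots\ x_m)$. Thus $K$ is the
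group generated by the rotations, and by~\eqref{E:conj}, $N$ is a normal
subgroup of $K$. A product of at most four rotations or inverse rotations
is local whenever it moves at most $c$ points.

\begin{lemma}\label{L:abelian}
  The group $K/N$ is abelian.
\end{lemma}

\begin{proof}
  Let $\alpha$ and $\alpha'$ be rotations of cycles $C$ and $C'$. We show
  that their commutator lies in $N$. We may assume that they do not
  commute, so $C'$ meets $C$ and is neither $C$ nor its reverse. We may
  also assume that both cycles have size greater than $c$, since
  otherwise one of the rotations lies in $N$.

  It suffices to find a linked family of 3-cycles in $N$ that moves every
  node of $C$. By symmetry, there is then one for $C'$. Their union is
  linked because the cycles meet. By Proposition~\ref{P:alt}, $N$ then
  contains every even permutation of the nodes of $C\cup C'$, including
  the commutator.

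  Some arc of $C'$ does not join two consecutive nodes of $C$. Extend it
  along $C'$, as far as necessary in each direction, until it meets $C$.
  This gives a piece $P$ of $C'$ with its ends on $C$ and no inner node on
  $C$. Write $\alpha=(x_1\ \cdots\ x_m)$ so that $P$ runs from $x_s$ to
  $x_1$, where $1\le s\le m$. Following $x_1,\dots,x_s$ and then $P$ gives
  a fully occupied directed cycle. Its size is at least three: for $s=1$
  it is $C'$, and for $s=2$ the piece $P$ has an inner node. So its
  rotation $\beta$ is allowed.

  Put $q=\beta^{-1}(x_1)$. Either $q\notin C$, or $P$ is a single arc and
  $q=x_s$ with $2<s<m$. The cycle $\beta\alpha\beta^{-1}$ has the entries
  $\beta^{-1}(x_i)$. It thus arises from $(x_1\ \cdots\ x_m)$ by deleting
  $x_s$ and writing $q$ in front. Comparing the two cycles gives
  \[
    \kappa:=(\beta\alpha\beta^{-1})^{-1}\alpha=
    \begin{cases}
      (x_1\ x_{s+1}\ x_s) & \text{if } q=x_s,\\
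      (x_1\ x_2\ q) & \text{if } q\notin C,\ s=1,\\
      (x_m\ x_1\ q) & \text{if } q\notin C,\ s=m,\\
      (x_1\ q)(x_s\ x_{s+1}) & \text{if } q\notin C,\ 1<s<m.
    \end{cases}
  \]
  So $\kappa$ is local. In the first three cases it is a 3-cycle moving two
  consecutive nodes of $C$, and its conjugates by the powers of $\alpha$
  form the required family.

  In the last case, let $Y=\{x_1,x_s,x_{s+1}\}$. At most nine of the
  $m>9$ powers of $\alpha$ send a point of $Y$ into $Y$. Conjugate
  $\kappa$ by any other power. The result $\kappa'\in N$ has only the
  moved point $q$ in common with $\kappa$. Hence $\kappa\kappa'$ is the
  disjoint product of two transpositions and a 3-cycle through $x_1$ and
  $q$. Its square is a 3-cycle through $x_1$ and $q$. The conjugates of
  this square by the powers of $\alpha$ all move $q$, and they form the
  required family.
\end{proof}

\begin{theorem}\label{T:rot}
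  Hypothesis~\ref{H} holds when only rotations are allowed, with or
  without rotations of size two.
\end{theorem}

\begin{proof}
  Choose a minimal set of rotations whose images generate $K/N$. Each
  member at least doubles the subgroup generated by the previous ones, so
  there are at most $\log_2 n!\le n^2$ of them. Each has order at most
  $n$. By Lemma~\ref{L:abelian}, $T$ is equivalent to a product of at most
  $n^3$ rotations, and Lemma~\ref{L:equiv} applies.
\end{proof}

\section{DiMAPF: The General Case}\label{S:both}

Now let both kinds of steps be allowed, with $d$, $K$ and $N$ defined
accordingly.

\begin{lemma}\label{L:imitate}
  Suppose $S\in K$ has a blank and a rotation leads from $S$ to $S'$. Then
  simple moves lead from $S$ to a state equivalent to $S'$.
\end{lemma}

\begin{proof}
  Let $x_1,\dots,x_m$ be the rotated cycle. Take a shortest path in
  $\mathcal G(D)$ from the cycle to a blank. It meets the cycle only in
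  its first node, say $x_1$. Push along it, which vacates $x_1$. Then make
  the $m$ moves
  \[
    x_m\to x_1,\quad x_{m-1}\to x_m,\quad\dots,\quad x_1\to x_2,
  \]
  and run the push backwards. These at most $3n$ moves permute the agents
  by $(x_2\ \cdots\ x_m)$, which is the identity if $m=2$. The resulting
  state differs from $S'$ by a transposition of two agents. It is within
  distance $3n+1$ of $S'$, so this transposition is local.
\end{proof}

\begin{theorem}\label{T:main}
  The Small Solution Hypothesis holds in every movement model: with simple
  moves, rotations, or both, and with or without rotations of size two.
\end{theorem}

\begin{proof}
  By Theorems~\ref{T:simple} and~\ref{T:rot}, we may assume that both
  kinds of steps are allowed and that there is a blank. In a plan from $I$
  to $T$, replace every rotation by the moves of Lemma~\ref{L:imitate}.
  Since steps preserve equivalence, simple moves then lead from $I$ to a
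  state $T'$ equivalent to $T$. Theorem~\ref{T:simple} bounds $d(I,T')$,
  and Lemma~\ref{L:equiv} bounds $d(T',T)$.
\end{proof}

The consequence for complexity follows as in~\cite{nebel20,nebel23}. Only
here do we quote an earlier result on pathfinding: diMAPF with simple
moves is NP-hard already on acyclic digraphs~\cite{nebel20}.

\begin{corollary}\label{C:np}
  On arbitrary digraphs, deciding solvability with simple moves is
  NP-complete, whether or not rotations are allowed as well.
\end{corollary}

\begin{proof}
  Acyclic digraphs admit no rotations, so hardness holds in either case.
  An agent never returns to a strongly connected component it has left.
  Hence a plan has at most $n^2$ moves between components, and these cut
  it into at most $n^2+1$ phases. Within a phase, every step stays inside
  one component, and different components do not interact. Applying
  Theorem~\ref{T:main} to each phase and component gives a plan of
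  polynomial length, which serves as a certificate.
\end{proof}

\section{Conclusion and Outlook}

The small solution hypothesis can be proved without knowing which states
are reachable. One counting lemma pays for all local rearrangements, and
what remains is commutative. The same argument proves polynomial plan
length on undirected graphs, by replacing each edge with two opposite
arcs.

The simplification has a price. Including the factor $n^2$ from
Proposition~\ref{P:undo}, our plans have length $O(n^{2c+4})=O(n^{580})$.
This establishes the hypothesis and membership in NP, but the structural
methods of~\cite{kms,yurus,nebel23,nebel24} give far smaller exponents and
also describe the solvable instances. We have not optimized $c$. It would
be interesting to know whether a closer look at the rearrangements in
Lemma~\ref{L:four} yields a small exponent with an equally short proof.

\end{document}
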